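\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wone}{\mathrm{W[1]}}
\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\step}[1]{\smallskip\emph{#1}\quad}

\title{Priced Shift Bribery in Committee Elections with Few Candidates:\\
A Dichotomy and Tight Doubly Exponential Bounds under $\fpt\neq\wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SB{} we pay voters to rank a preferred candidate higher, so that this candidate enters a winning committee. Bredereck, Faliszewski, Niedermeier, and Talmon solved the unit-price problem by integer programming, in time doubly exponential in the number $m$ of candidates, and asked for direct and faster algorithms. We determine how far such a speed-up can go for OWA-based rules. These rules weight the Borda or $t$-Approval scores of the committee members (with $t$ part of the input) by a fixed, efficiently computable sequence of nonnegative rationals.

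For arbitrary prices we give a deterministic dynamic program that runs in time $2^{2^m m^{O(1)}}$, up to a polynomial in the input size. Assuming $\fpt\neq\wone$, this is essentially optimal for the Chamberlin-Courant rules and for harmonic (PAV) weights: the term $2^m$ cannot be replaced by $(2-\varepsilon)^m$. Under the same assumption, and again for arbitrary prices, time $2^{m^{O(1)}}$ is achievable if and only if the weight sequence is a polynomial. For unit prices, the Chamberlin-Courant rules admit no $2^{2^{o(m)}}$-time algorithm unless all of NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.
\end{abstract}

\section{Introduction}

We study how much time it takes to plan an optimal campaign in a committee election with few candidates. Our model is \SB{}, due to Elkind et al.~\cite{EFS09}. Each voter names a price for moving our candidate up by each number of positions, and we look for the cheapest way to get this candidate elected.

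Bredereck et al.~\cite{BFNT} brought this problem to multiwinner voting. They proved that, for unit prices, it is fixed-parameter tractable in the number $m$ of candidates under $k$-Borda, the Chamberlin-Courant (CC) rules, and the greedy variants of the latter. Their integer programs have more than $m!$ variables, so the resulting running times are doubly exponential. They conjectured that tractability extends to general prices. They also asked for direct combinatorial algorithms that would explain the problem better and perhaps run faster. This is the multiwinner case of the first of the nine challenges for parameterized algorithms in computational social choice~\cite{Nine}. Faliszewski et al.~\cite{FST17} obtained related tractability results for approval ballots.

For single-winner elections the outlook is good. Knop et al.~\cite{KKM} reduced the dependence on $m$ to $2^{m^{O(1)}}$ for Borda, Copeland, Maximin, Bucklin, and other rules, with arbitrary prices. One might thus regard the double exponential as an artifact of the method. We show that for committee elections it is, under standard assumptions, part of the problem.

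We consider OWA-based rules~\cite{SFL16}, in which a voter multiplies the score of his or her $i$-th favorite committee member by a weight $\lambda_i$. Constant weights give $k$-Borda and Bloc, the weights $(1,0,0,\ldots)$ give the CC rules~\cite{CC83}, and the weights $1/i$ give proportional approval voting (PAV) and its Borda analogue. Our findings are as follows (see also Table~\ref{tab}). Throughout, $O^*$ hides factors polynomial in the input size.

\begin{enumerate}
\item With arbitrary prices, \SB{} for each OWA-based rule can be solved in time $O^*(2^{2^m m^{O(1)}})$ by dynamic programming. Unless $\fpt=\wone$, there is no $O^*(2^{O((2-\varepsilon)^m)})$-time algorithm for the CC, harmonic, or geometric weights, among others.

\item Assume $\fpt\ne\wone$. With arbitrary prices, an OWA-based rule admits an $O^*(2^{m^{O(1)}})$-time algorithm exactly if $\lambda_i$ is a polynomial in $i$. For nonincreasing weights this means that they are constant. Thus any amount of diminishing returns rules out single-exponential time.

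\item With unit prices, the CC rules admit no $O^*(2^{2^{o(m)}})$-time algorithm unless every problem in NP can be solved in time $2^{N^{o(1)}}$. This covers the exact setting of Bredereck et al.~\cite{BFNT}. In contrast, the greedy CC rules admit single-exponential algorithms even for arbitrary prices.
\end{enumerate}

The lower bounds are our main contribution. They do not stem from winner determination, which takes time $O^*(2^m)$. They also do not use the Exponential Time Hypothesis, for which refutations have recently been reported (see Molter~\cite{Molter}). Deriving running-time bounds from $\fpt\neq\wone$ goes back to Cai and Juedes~\cite{CJ03} and is developed further by Molter. Naming $N$ objects by subsets of $O(\log N)$ elements is likewise a familiar route to doubly exponential bounds~\cite{CPP16}.

Two obstacles are specific to our setting. First, we must encode a graph $G$ using about $\log\log|G|$ candidates, and then there are far too few preference orders to describe $G$. We therefore store the graph in the prices, and the election only simulates a small circuit that looks up edges. Second, under a rule such as PAV a single shift affects a large share of all committees. We use the budget to turn the winning conditions into equalities, from which we recover sparse equations by taking finite differences.

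The matching upper bound relates to work on integer programs with few constraints. Mere fixed-parameter tractability for general prices can also be derived with the $n$-fold method of Knop et al.~\cite{KKM}, but we need an exponent that is nearly linear in the number of constraints. Bounds of this kind are known for programs without upper bounds~\cite{JR}, with few distinct variables~\cite{RW}, and with few blocks and separable convex costs~\cite{JOS}; see also Chen et al.~\cite{CMZ} on bounded programs. In our problem each voter has a private price for each of up to $m$ options. We borrow from Jansen and Rohwedder~\cite{JR} the idea of halving a solution by means of discrepancy, and we observe that suitable halves can be computed from the prices alone.

\section{Preliminaries}

\noindent\textbf{Elections and Voting Rules.}\quad
We write $[b]=\{1,\dots,b\}$, and $\mathbf 1[\cdot]$ for the indicator of a statement. Logarithms are binary. An election has a set $C$ of $m$ candidates and a list of $n$ unweighted voters, each with a ranking of $C$. A \emph{committee} is a $k$-element subset of $C$. The Borda score of position $i\in[m]$ is $\gamma(i)=m-i$, and its $t$-Approval score is $\gamma(i)=\mathbf 1[i\le t]$.

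A \emph{weight sequence} $\lambda=(\lambda_1,\lambda_2,\dots)$ consists of nonnegative rationals, with $\lambda_i$ computable in time polynomial in $i$. A voter who ranks the members of a committee at positions $i_1<\dots<i_k$ gives it $\sum_j\lambda_j\gamma(i_j)$ points. The committees with the most points in total win. This defines the rules \emph{$\lambda$-Borda} and \emph{$\lambda$-Approval}; for the latter, $t$ is part of the input. Once $k$ is known, we scale $\lambda_1,\dots,\lambda_k$ to integers bounded by some $\Gamma=2^{k^{O(1)}}$.

For $\lambda=(1,0,0,\dots)$ we obtain \emph{Borda-CC} and \emph{Approval-CC}. The two \emph{greedy CC rules} build one committee in $k$ rounds. Each round adds the candidate that increases the Borda-CC (or Approval-CC) score most, with ties broken by a fixed order. The rule PTAS-CC of~\cite{BFNT} is a special case.

For $i,j\ge0$ we put
\[
g(i)=\lambda_{i+1},\qquad w(i)=\lambda_1+\dots+\lambda_i,\qquad
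\delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji g(i).
\]
Newton's formula gives $g(i)=\sum_j\delta_j\binom ij$ and $w(i)=\sum_j\delta_j\binom i{j+1}$. Hence $\lambda_i$ is a polynomial in $i$ if and only if finitely many $\delta_j$ are nonzero; we then call $\lambda$ \emph{polynomial}. We say that $\lambda$ has \emph{full degree} if $\delta_j\ne0$ for all sufficiently large $j$. The following nonincreasing sequences have full degree:
\begin{itemize}
\item the CC weights, with $\delta_j=(-1)^j$;
\item the harmonic weights $1/i$, with $\delta_j=(-1)^j/(j+1)$;
\item the geometric weights $\alpha^{i-1}$ for rational $0<\alpha<1$, with $\delta_j=(\alpha-1)^j$;
\item $r\ge1$ ones followed by zeros, with $|\delta_j|=\binom{j-1}{r-1}$ for $j\ge r$.
\end{itemize}

Let $T_i$ be the set of a voter's top $i$ candidates, and let $\gamma(m+1)=0$. This voter gives committee $W$ the score
\begin{equation}\label{eq:score}
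\sum_{i=1}^m\bigl(\gamma(i)-\gamma(i+1)\bigr)\,w(|W\cap T_i|).
\end{equation}

\noindent\textbf{Parameterized Complexity.}\quad
The assumption $\fpt\neq\wone$ is equivalent to the following statement~\cite{DF13}: no algorithm decides whether a graph $G$ has a clique of size $\omega$ in time $f(\omega)|G|^{O(1)}$, for a computable $f$. All algorithms in this paper are deterministic.

\section{Shift Bribery}

Each voter $v$ has a nondecreasing, integer-valued \emph{price function} $\pi_v$ with $\pi_v(0)=0$. Moving the preferred candidate $i$ positions up in this vote costs $\pi_v(i)$. We speak of \emph{unit prices} if always $\pi_v(i)=i$, and of \emph{all-or-nothing prices} if each $\pi_v$ is constant on positive arguments. A \emph{shift action} specifies one such move for each voter.

\begin{definition}
An instance of \SB{} for a multiwinner rule consists of an election, a committee size $k$, a candidate $p$, the price functions, and a budget $B$. It is a yes-instance if some shift action of total price at most $B$ puts $p$ into at least one winning committee. Such an action is \emph{successful}.
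\end{definition}

Table~\ref{tab} lists our bounds. Section~\ref{sec:general} presents the dynamic program, Section~\ref{sec:easy} treats the single-exponential cases, and Section~\ref{sec:hard} proves the lower bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
rule & algorithm & excluded\\ \hline
$k$-Borda & $2^{O(m^2\log m)}$ & \\
greedy CC rules & $2^{O(m^3\log m)}$ & \\
polynomial $\lambda$ of degree $j\ge2$ & $2^{O(m^{2j+2}\log m)}$ & $2^{O(m^{j-\varepsilon})}$\\
CC or harmonic $\lambda$, fixed $k\ge5$ & $2^{O(m^{k+1}\log m)}$ & $2^{O(m^{k-3-\varepsilon})}$\\
nonpolynomial $\lambda$ & $2^{2^m m^{O(1)}}$ & $2^{m^{O(1)}}$\\
nonincreasing $\lambda$ of full degree & $2^{2^m m^{O(1)}}$ & $2^{O((2-\varepsilon)^m)}$
\end{tabular}
\caption{Dependence on $m$ for \SB{} with arbitrary prices. The algorithms are from Corollary~\ref{cor:upper} and Propositions~\ref{prop:poly} and~\ref{prop:greedy}. The lower bounds are from Theorem~\ref{thm:main}; they assume $\fpt\ne\wone$ and hold for both $\lambda$-Borda and $\lambda$-Approval. For unit prices see Theorem~\ref{thm:unit}.}
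\label{tab}
\end{table}

\section{General Results}\label{sec:general}

All our algorithms reduce to the following problem, which we call \textsc{Vector Selection}. There are voters $1,\dots,n$, each of one of $T$ types. Each voter must pick one of the options $0,\dots,s-1$, where $s\ge2$. If voter $v$ of type $\tau$ picks option $o$, then we pay $c_v(o)\in\mathbb N$ and obtain the vector $a_{\tau,o}\in\mathbb Z^r$. These vectors have entries of absolute value at most $\Delta$, where $\Delta\geq 1$. We are also given a vector $b\in\mathbb Z^r$ and a cone $K\subseteq\mathbb R^r$, described by homogeneous linear inequalities. The task is to find the cheapest choice of options whose vectors sum to a point of $b+K$. Note that the vectors depend only on the types, whereas the prices are individual.

For $\kappa\ge1$, we call $K$ \emph{$\kappa$-splittable} if each integer point of $K$ is a sum of two integer points of $K$ whose $\ell_\infty$-distance is at most $\kappa$. The nonnegative orthant is $1$-splittable.

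\begin{theorem}\label{thm:dp}
Given $\kappa$ such that $K$ is $\kappa$-splittable, \textsc{Vector Selection} can be solved in time $O^*\bigl((T\Delta\kappa)^{O(r)}(rs)^{O(rs)}\bigr)$.
\end{theorem}

We need two lemmas. By adding voters of a new type with zero vectors and zero prices, we assume that $n$ is a power of two. Let $L=1+\log n$. For each ordered pair $(o,o')$ of distinct options, sort the voters in increasing lexicographic order of
\[
\mathrm{key}_{o,o'}(v)=\bigl(c_v(o)-c_v(o'),\ v\cdot(o-o')\bigr).
\]
A \emph{box} is obtained by choosing a type $\tau$ and an option $o$, and intersecting the set of voters of type $\tau$ with one (possibly empty) prefix of the $(o,o')$-order for each $o'\ne o$.

\begin{lemma}\label{lem:box}
Each feasible instance has an optimal solution in which, for all $\tau$ and $o$, the voters of type $\tau$ who pick $o$ form a box.
\end{lemma}

\begin{proof}
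Let $o(v)$ denote the option of $v$, and take an optimal solution that minimizes $\sum_v v\cdot o(v)$. Suppose that $u$ and $v$ have the same type, $u$ picks $o$, and $v$ picks $o'\neq o$. Exchanging their options preserves the total vector. It changes the pair consisting of the cost and the above sum by $\mathrm{key}_{o,o'}(v)-\mathrm{key}_{o,o'}(u)$. This change is nonzero, so it is lexicographically positive, and $u$ precedes $v$ in the $(o,o')$-order. For each $o'$, take the shortest prefix that contains all voters of type $\tau$ who pick $o$. It contains no voter of type $\tau$ who picks $o'$.
\end{proof}

The next lemma is the classical bound on the discrepancy of boxes~\cite{Beck}. It uses the theorem of Beck and Fiala~\cite{BF}: if each element of a set system lies in at most $d$ sets, then in polynomial time one can two-color the elements so that in each set the sizes of the two color classes differ by less than $2d$.

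\begin{lemma}\label{lem:halve}
In time polynomial in $nsL^s$, any even-sized set $U$ of voters can be split into equal halves $U_1,U_2$ such that $\bigl||J\cap U_1|-|J\cap U_2|\bigr|\le 8sL^{2s}$ for every box $J$.
\end{lemma}

\begin{proof}
In each order, a voter lies in $L$ dyadic intervals, and a prefix is a disjoint union of at most $L$ of them. Define \emph{dyadic boxes} like boxes, with dyadic intervals in place of prefixes. A voter lies in at most $sL^{s-1}$ dyadic boxes, and a box is a disjoint union of at most $L^{s-1}$ of them. Apply the Beck--Fiala theorem, with $d=sL^{s-1}+1$, to the set $U$ and its intersections with the dyadic boxes. Then recolor fewer than $d$ voters to make the two classes equally large. The imbalance of a box is at most $2dL^{s-1}+2d\le8sL^{2s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Applying Lemma~\ref{lem:halve} recursively, we get a complete binary tree whose nodes are sets of voters and whose leaves are single voters. Let $D=8Ts^2\Delta L^{2s}+\kappa$.

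\step{The table.}
We have an entry $M(U,y)$ for each node $U$ and each $y\in\mathbb Z^r$ with $\|y-\frac{|U|}{n}b\|_\infty\le D$. For a voter $v$ of type $\tau$, and for a node $U$ with children $U_1,U_2$, we set
\begin{align*}
M(\{v\},y)&=\min\{c_v(o): a_{\tau,o}\in y+K\},\\
M(U,y)&=\min\{M(U_1,y_1)+M(U_2,y_2): y_1+y_2=y\}.
\end{align*}
The second minimum ranges over existing entries, and $\min\emptyset=\infty$. We output the entry for the root and $y=b$.

\step{Correctness.}
Since $K+K\subseteq K$, a finite entry $M(U,y)$ is the cost of a choice for $U$ whose total lies in $y+K$. So the output is at least the optimum.

For the converse, take the solution from Lemma~\ref{lem:box}, and let $a(U)$ be the sum of its vectors over $U$. It partitions the voters into at most $Ts$ boxes, on each of which the vector is constant. Hence $\|a(U_1)-a(U_2)\|_\infty\le D-\kappa$ for all siblings $U_1,U_2$.

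At the root $V$, put $\sigma_V=a(V)-b\in K$. Going down the tree, split each $\sigma_U$ into $\sigma_{U_1}+\sigma_{U_2}$ as in the definition of $\kappa$-splittability. Let $y_U=a(U)-\sigma_U$. Then $y_V=b$, $y_U=y_{U_1}+y_{U_2}$, and $\|y_{U_i}-y_U/2\|_\infty\le D/2$. By induction from the root, $\|y_U-\frac{|U|}nb\|_\infty\le D$, so all entries $M(U,y_U)$ exist. By induction from the leaves, $M(U,y_U)$ is at most what the solution pays to the voters in $U$.

\step{Running time.}
The algorithm takes time $O^*(D^{O(r)})$. For $x\ge1$ we have $L^x\le x^{2x}$ if $L\le x^2$, and $L^x\le L^{\sqrt L}=O(n)$ otherwise. Using this with $x=O(rs)$ gives the claimed bound.
\end{proof}

In \SB{} the types are the $m!$ preference orders and the options are the shifts by $0,\dots,m-1$ positions. A shift past the top is treated as a shift to the top.

\begin{corollary}\label{cor:upper}
For each weight sequence $\lambda$, \SB{} with arbitrary prices for $\lambda$-Borda and $\lambda$-Approval can be solved in time $O^*\bigl(2^{\binom mk m^{O(1)}}\bigr)$. For fixed $k$, the time is $O^*(2^{O(m^{k+1}\log m)})$.
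\end{corollary}

\begin{proof}
Try each committee $W^*$ that contains $p$. Use one coordinate for each committee $W$, holding the score of $W^*$ minus the score of $W$ in the shifted vote. Apply Theorem~\ref{thm:dp} with $b=0$, the nonnegative orthant as $K$, $r=\binom mk$, and $\Delta= km\Gamma$.
\end{proof}

\section{\textit{k}-Borda, Polynomial Weights, and Greedy Rules}\label{sec:easy}

Polynomial weights still require exponentially many comparisons between committees, but these take place in a space of small dimension. The following lemma lets us exploit this.

\begin{lemma}\label{lem:split}
A cone $K\subseteq\mathbb R^r$ defined by any number of inequalities with coefficients in $\{-1,0,1\}$ is $(2r\cdot r!)$-splittable.
\end{lemma}

\begin{proof}
Let $\sigma\in K$ be integral. Intersecting $K$ with an orthant that contains $\sigma$ gives a pointed cone. By Cramer's rule, its extreme rays have integer generators with entries of absolute value at most $r!$. By Carath\'eodory's theorem, $\sigma=\sum_i\alpha_ie_i$ for at most $r$ such generators $e_i$ and some $\alpha_i\ge0$. Take $\sigma_1=\sum_i\lfloor\alpha_i/2\rfloor e_i$ and $\sigma_2=\sigma-\sigma_1$.
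\end{proof}

\begin{proposition}\label{prop:poly}
If $\lambda$ is polynomial of degree $j$, then \SB{} with arbitrary prices for $\lambda$-Borda and $\lambda$-Approval can be solved in time $O^*(2^{O(m^{2j+2}\log m)})$.
\end{proposition}

\begin{proof}
By~\eqref{eq:score} and Newton's formula, a voter gives committee $W$ the score $\sum_Y a_Y$. Here $Y$ ranges over the nonempty subsets of $W$ of size at most $j+1$, and $a_Y$ is $\delta_{|Y|-1}$ times the score of the lowest-ranked member of $Y$. We use the numbers $a_Y$, for all such $Y\subseteq C$, as coordinates. Thus $r=O(m^{j+1})$ and $\Delta=m^{O(1)}$. For a guessed committee $W^*\ni p$, the condition that $W^*$ wins defines a cone as in Lemma~\ref{lem:split}, with at most $2^m$ inequalities. Theorem~\ref{thm:dp} applies.
\end{proof}

The same argument works for the single-winner Kemeny rule. Guess an optimal ranking headed by $p$, and use the $\binom m2$ pairwise margins as coordinates. This gives time $O^*(2^{O(m^4\log m)})$, whereas the bound of Knop et al.~\cite{KKM} for this rule, which covers a more general bribery model, is doubly exponential.

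\begin{proposition}\label{prop:greedy}
\SB{} with arbitrary prices for the greedy CC rules can be solved in time $O^*(2^{O(m^3\log m)})$.
\end{proposition}

\begin{proof}
Guess the sequence of selected candidates, which must include $p$. For each round and each candidate rejected in it, one coordinate holds the advantage of the selected candidate over the rejected one. Its total must be at least $0$ or at least $1$, depending on the tie-breaking order. Apply Theorem~\ref{thm:dp} with $r\le m^2$, $\Delta=m$, and $\kappa=1$.
\end{proof}

\section{Chamberlin-Courant and Its Relatives}\label{sec:hard}

We now come to the main result.

\begin{theorem}\label{thm:main}
Assume $\fpt\neq\wone$. Let $\lambda$ be a weight sequence and let $0<\varepsilon<1$. The following holds for \SB{} with arbitrary prices, under both $\lambda$-Borda and $\lambda$-Approval.
\begin{enumerate}
\item If $\lambda$ is nonincreasing and has full degree, then there is no $O^*(2^{O((2-\varepsilon)^m)})$-time algorithm.
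\item If $j\ge2$ and $\delta_j\ne0$, then there is no $O^*(2^{O(m^{j-\varepsilon})})$-time algorithm, even for $k=j+3$.
\end{enumerate}
For $\lambda$-Approval, both claims hold even with all-or-nothing prices.
\end{theorem}

A nonpolynomial sequence has $\delta_j\ne0$ for arbitrarily large $j$. Together with Proposition~\ref{prop:poly}, this gives the dichotomy.

\begin{corollary}
Assume $\fpt\ne\wone$. \SB{} with arbitrary prices for $\lambda$-Borda can be solved in time $O^*(2^{m^{O(1)}})$ if and only if $\lambda$ is polynomial. The same holds for $\lambda$-Approval.
\end{corollary}

The proof of Theorem~\ref{thm:main} passes through small integer programs. A \emph{convex system} has variables $y_v\in\{0,\dots,u_v\}$, linear equations, and a budget $B_0\geq 0$. Each variable comes with an explicit list of integer marginal costs $0\le\varphi_{v,1}\le\dots\le\varphi_{v,u_v}$. The cost of an assignment $y$ is $\sum_v\sum_{i\le y_v}\varphi_{v,i}$, and we ask whether the equations have a solution of cost at most $B_0$. It is known that identical voters with different prices give rise to such costs~\cite{BFNST15}; we use this connection in the opposite direction.

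Lemma~\ref{lem:clique} encodes \textsc{Clique} as a convex system with few variables. Lemma~\ref{lem:route} gives the equations a regular shape, and Lemma~\ref{lem:election} turns them into an election.

We call a convex system \emph{three-colored} if each equation prescribes the sum of a set of at most five variables, and the equations have three colors such that each variable occurs in exactly one equation of each color.

\begin{lemma}\label{lem:clique}
Given a graph $G$ with $2^\beta\geq 4$ vertices and an integer $2\le\omega\le 2^\beta$, one can construct in polynomial time a three-colored system with $N=O(\omega^2\beta\log^2\beta)$ variables that is a yes-instance if and only if $G$ has a clique of size $\omega$.
\end{lemma}

\begin{proof}
We first allow equations with at most five terms, each with coefficient $\pm1$, where a variable may be repeated. Such equations simulate Boolean circuits: for variables in $\{0,1\}$, the equation $a+a'+o+o-s=2$ has a solution $s$ exactly if $o$ is the NAND of $a$ and $a'$. They also assemble a number from its bits, through equations $r'=r+r+a$.

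\step{The lookup.}
Name the vertices $0,\dots,2^\beta-1$, and let $U=4^\beta-1$. Introduce variables for the bits of $\omega$ vertices $v_1,\dots,v_\omega$. For each pair $i<i'$, we enforce the values
\[
x=2^\beta v_i+v_{i'}\in\{0,\dots,U\},\qquad y=x^2,\qquad \bar y=U^2-y .
\]
The bits of $y$ come from a multiplication circuit with $O(\beta\log^2\beta)$ gates, which is constructible in polynomial time~\cite{SS71}. All variables have ranges bounded by $U^2$.

Let $e(x)=0$ if $x$ encodes two adjacent vertices, and $e(x)=1$ otherwise. Note that $e(0)=1$. The function $x^2+e(x)-1$ vanishes at $0$, and its first and second differences are nonnegative. We take it as the cost of $x$. All marginal costs of $\bar y$ are $1$, and all other variables are free of cost. The pair $(i,i')$ then costs exactly $U^2-1+e(x)$. So the budget $B_0=\binom\omega2(U^2-1)$ can be met if and only if $G$ has a clique of size $\omega$.

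\step{The colors.}
Consider a variable with range $\{0,\dots,u\}$ and arrange its occurrences in a cycle. For each occurrence $o$, with successor $o^+$, introduce variables $z_o,\bar z_o$ with the same range. Add the equation $z_o+\bar z_o=u$ in the first color and $\bar z_o+z_{o^+}=u$ in the second. These force all $z_o$ to be equal. One of the $z_o$ inherits the cost.

In each original equation, replace a positive term by $z_o$ and a negative term by $\bar z_o-u$. This prescribes the sum of at most five variables. It thereby also determines the sum of their partners from the first color. We add both equations in the third color.
\end{proof}

Next we describe how variables are named by sets of candidates. Fix positive integers $q$, $h$, and $b\ge2h$. Let $\calA$ be the family of sets $\{a_1<\dots<a_h\}\subseteq[b]$ with $a_i\ge2i$ for all $i$. By the ballot theorem, $|\calA|=\binom bh-\binom b{h-1}$. Take $q+1$ disjoint copies of $[b]$, called \emph{blocks}. An \emph{address} is a union of $q+1$ members of $\calA$, one in each block.

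In a \emph{layered system}, each variable $v$ has an address $A_v$ and belongs to one of $6q+2$ \emph{layers}. The equations are organized into $6q+3$ \emph{tests}. A test $f$ names two distinct layers and one \emph{ignored block} $Q_f$. Its \emph{labels} are the sets $A\setminus Q_f$, where $A$ is an address. For a label $\Lambda$, let $y(f,\Lambda)$ be the sum of those $y_v$ in the two layers of $f$ for which $A_v\setminus Q_f=\Lambda$. The equations are
\[
y(f,\Lambda)=\rho_{f,\Lambda}\qquad\text{for all tests $f$ and all labels $\Lambda$ of $f$,}
\]
with integers $0\le\rho_{f,\Lambda}\le\sum_vu_v$. In addition, we are given a number $X$, $0\le X\le\sum_vu_v$, such that every solution satisfies $\sum_vy_v=X$.

\begin{lemma}\label{lem:route}
If $|\calA|\ge5$ and $|\calA|^q\ge10N$, then a three-colored system with $N$ variables can be transformed into an equivalent layered system, in time polynomial in its size and in $2^{(q+1)b}$.
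\end{lemma}

\begin{proof}
We may assume that each prescribed sum lies between $0$ and the sum of the upper bounds of its variables, as otherwise the answer is no.

We use Bene\v s's routing theorem~\cite{Benes}: every permutation $\psi$ of $\calA^q$ is a composition of $2q-1$ permutations, each of which alters only one fixed coordinate. To recall the proof, form a bipartite multigraph on two copies of $\calA^{q-1}$. For each tuple $x$, it has an edge from the last $q-1$ coordinates of $x$ to those of $\psi(x)$. This graph is $|\calA|$-regular, so it has a proper edge coloring with colors in $\calA$. Overwrite the first coordinate with the color, route each color class recursively, and overwrite the first coordinate with its final value.

\step{Routing.}
Fix an injection $\psi_0$ of the variables into $\calA^q$, and consider one of the three colors. Choose $\lfloor|\calA|/5\rfloor$ disjoint five-element groups in $\calA$. There are at least $N$ pairs consisting of a prefix in $\calA^{q-1}$ and a group. Give each equation of our color its own pair, and route its variables to distinct tuples that have this prefix and end in this group. In one further step, replace the last coordinate by the first element of its group.

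We obtain maps $\psi_0,\dots,\psi_{2q}$ such that consecutive maps differ in one fixed coordinate. All but the last are injective, and $\psi_{2q}(v)=\psi_{2q}(v')$ holds exactly if $v$ and $v'$ share an equation of our color.

\step{Addresses.}
We store the $q$ coordinates of $\psi_i(v)$ in $q$ of the blocks, which gives a set $\Lambda_i(v)$ and leaves one block free. For $i=0$ the arrangement is the same for all colors. In step $i\geq 1$, the new value of the altered coordinate is written into the free block, and the block with its old value becomes free. Thus the free block does not depend on $v$, and $\Lambda_{i-1}(v)\cup\Lambda_i(v)$ is an address.

\step{Layers and tests.}
Layer $0$ is common to the three colors. It holds the original variables $y_{v,0}=y_v$ with their costs, at addresses that extend $\Lambda_0(v)$. For each color and each $i\in[2q]$, layer $i$ of this color holds variables $y_{v,i}\in\{0,\dots,u_v\}$ of cost zero, at addresses $\Lambda_{i-1}(v)\cup\Lambda_i(v)$. Layer $2q+1$ is common and empty.

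For each color and each $i\in\{0,\dots,2q\}$, one test names layers $i$ and $i+1$ and ignores the block that is free after step $i$. For $i<2q$, its equations are $y_{v,i}+y_{v,i+1}=u_v$. They imply $y_{v,2q}=y_v$. For $i=2q$, its equations are the original ones of this color, written in the variables $y_{v,2q}$. Unused labels get the equation $0=0$.

The solutions of the two systems correspond to each other and have the same costs. Finally, $X$ is $3q$ times the sum of the original upper bounds, plus the sum of the right-hand sides of the first color.
\end{proof}

An election can only test weighted combinations of these equations. The next lemma shows that nothing is lost. Ballot sets and differences along disjoint pairs are standard tools for functions on fixed-size subsets; see, e.g., Filmus~\cite{Filmus}.

\begin{lemma}\label{lem:invert}
Let $j=qh$ and suppose that $\delta_j\ne0$. Let $\xi_\Lambda$ be real numbers indexed by the labels of a test. Suppose that $\sum_\Lambda\xi_\Lambda\, g(|S\cap\Lambda|)$ has the same value for all $j$-element subsets $S$ of the union of the non-ignored blocks. Then all $\xi_\Lambda$ are zero.
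\end{lemma}

\begin{proof}
Suppose not. Among the labels with $\xi_\Lambda\ne0$, choose $\Lambda$ with the smallest sum of elements, reading each block as $[b]$. In each block, pair the $i$-th smallest member of $\Lambda$ with the $i$-th smallest nonmember. By the definition of $\calA$, the nonmember is the smaller of the two. We get $j$ disjoint pairs.

Add up the given expression over the $2^j$ sets $S$ that contain one element of each pair, with sign $(-1)^{|S\setminus\Lambda|}$. The result is zero, since the expression is constant. A label that contains both or neither of the elements of some pair contributes zero, because its terms cancel. Every other label has $j$ elements, one from each pair. So it either equals $\Lambda$, or has a smaller sum and hence coefficient zero. The label $\Lambda$ contributes $\xi_\Lambda\delta_j\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:election}
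Let $j=qh$ and $\delta_j\ne0$. Suppose that $\lambda$ is nonincreasing, or that $b$ exceeds a suitable constant depending on $\lambda$, $q$, and $h$. Then a layered system can be transformed into an equivalent instance of \SB{} for $\lambda$-Borda, and into one for $\lambda$-Approval with all-or-nothing prices, where
\[
k=j+3\qquad\text{and}\qquad m\le(q+2)b+12q+8 .
\]
The time needed is polynomial in $m^m$, $\Gamma$, and the size of the system.
\end{lemma}

\begin{proof}
Let $t=(q+1)h+1$, so that an address has $t-1$ elements. We use $t$-Approval or Borda scores. In both cases $\gamma(t)-\gamma(t+1)=1$.

\step{The candidates.}
We take the elements of the blocks, a \emph{rival} for each layer, a \emph{selector} $s_f$ for each test $f$, the candidate $p$, two dummies $z$ and $z'$, and $(k-1)\bmod b$ fillers. Note that $m\ge k+t$.

Let $W^*$ be the committee that consists of $p$, the fillers, and $\lfloor(k-1)/b\rfloor$ whole blocks. There are enough blocks because $b\ge 2h$. The number $g^*=g(|W^*\cap A|)$ is the same for all addresses $A$.

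A \emph{test committee} for $f$ consists of $s_f$, the rivals $c_f,c'_f$ of the two layers of $f$, and a set $S$ of $j$ candidates from the non-ignored blocks. We will make sure that only $W^*$ and the test committees can win.

\step{Elementary functions.}
For a committee $W$, write $x_a=\mathbf 1[a\in W]$. For a set $A$ of $t-1$ candidates and distinct $a,a'\notin A$, define the \emph{elementary function}
\[
E_{A,a,a'}(W)=(x_a-x_{a'})\,g(|W\cap A|).
\]
By~\eqref{eq:score}, changing a vote $A\succ a'\succ a\succ\cdots$ into $A\succ a\succ a'\succ\cdots$ adds $E_{A,a,a'}(W)$ to the score of each $W$. In the profile of all $m!$ orders, all committees tie. Making this one change in it yields the scores $E_{A,a,a'}$ plus a constant. Since $E_{A,a',a}=-E_{A,a,a'}$, we can realize every integer combination of elementary functions, up to an additive constant. The number of voters is $m!$ times the sum of the absolute values of the coefficients.

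Let $a,a',c,c'$ be distinct. Below, $A$ ranges over the $(t-1)$-element sets that avoid $a,a'$, and $A'$ ranges over the $(t-2)$-element sets that avoid all four candidates. Counting these sets by the size of their intersection with $W$ gives
\begin{align}
\sum_AE_{A,a,a'}&=\mu_1(x_a-x_{a'}),\label{eq:lin}\\
\sum_{A'}\bigl(E_{A'\cup\{c\},a,a'}-E_{A'\cup\{c'\},a,a'}\bigr)&=\mu_2(x_a-x_{a'})(x_c-x_{c'}),\label{eq:quad}
\end{align}
where
\begin{align*}
\mu_1&=\sum_ig(i)\binom{k-1}i\binom{m-k-1}{t-1-i},\\
\mu_2&=\sum_i\bigl(g(i+1)-g(i)\bigr)\binom{k-2}i\binom{m-k-2}{t-2-i}.
\end{align*}
We claim that $\mu_1\mu_2\ne0$. All binomial coefficients here are positive for $0\le i\le j$. As $\delta_j\ne0$, the function $g$ is not constant on $\{0,\dots,j\}$. Hence $\mu_1>0$, and $\mu_2<0$ if $\lambda$ is nonincreasing. For general $\lambda$, view $\mu_2$ as a polynomial in $m$, with $k$ and $t$ fixed. The first $i$ with $g(i+1)\ne g(i)$ contributes a term of strictly larger degree than all later ones. So the polynomial is nonzero, and $\mu_2\ne0$ once $b$ is large.

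\step{The penalty.}
Let $C_f$ consist of $s_f$, $c_f$, $c'_f$, and the non-ignored blocks of $f$. With $c$ ranging over non-dummy candidates, let
\[
P=\Bigl(x_p+\sum_fx_{s_f}-1\Bigr)^2+x_p\sum_{c\notin W^*}x_c
+\sum_fx_{s_f}\Bigl(2-x_{c_f}-x_{c'_f}+\sum_{c\notin C_f}x_c\Bigr).
\]
This function is $0$ on $W^*$ and on the test committees, and at least $1$ on all other committees without dummies.

Write $P$ as a multilinear polynomial of degree two. Replace each monomial $x_a$ by $x_a-x_z$, and each monomial $x_ax_c$ by $(x_a-x_z)(x_c-x_{z'})$. Then add $M_1m(x_z+x_{z'})$, where $M_1$ is one more than the sum of the absolute values of the coefficients of $P$. The resulting function $\hat P$ is $0$ on $W^*$ and on the test committees, and at least $1$ on \emph{all} other committees. We have $mx_z=k+\sum_{a\ne z}(x_z-x_a)$, and likewise for $z'$. So by~\eqref{eq:lin} and~\eqref{eq:quad}, $|\mu_1\mu_2|\hat P$ is an integer combination of elementary functions plus a constant.

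\step{The voters.}
There are two groups.
\begin{enumerate}
\item For each variable $v$, whose layer has rival $c$, we introduce $u_v$ \emph{variable voters} with the order $A_v\succ c\succ p\succ\cdots$. Each is accompanied by $m!-1$ voters with all the other orders. So this group gives all committees the same score.

\item Let $A_0$ be any address, and let $\Lambda^+$ be an address that extends the label $\Lambda$. Put
\[
F=X\cdot E_{A_0,z,p}+\sum_f\sum_\Lambda\rho_{f,\Lambda}\,E_{\Lambda^+,s_f,z},
\qquad \Theta=\max_W|F(W)|+\Gamma\sum_vu_v.
\]
We introduce voters who realize $F-(2\Theta+1)|\mu_1\mu_2|\hat P$.
\end{enumerate}
The total size of the coefficients is polynomial in $2^m$, $\Gamma$, and the size of the system. This gives the claimed time bound.

Let $W$ be a test committee for $f$, with set $S$. Before the bribery, $W$ leads $W^*$ by
\[
R(W)=g^*X+\sum_\Lambda\rho_{f,\Lambda}\,g(|S\cap\Lambda|).
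\]
Shifting $p$ by one position for a variable voter of $v$ adds $E_{A_v,p,c}$ to the scores. It thus reduces this lead by
\[
D_v(W)=g^*+\mathbf 1[v\text{ lies in a layer of }f]\cdot g(|S\cap A_v|).
\]

\step{Prices and budget.}
In the following sums, $W$ ranges over all test committees. The $i$-th variable voter of $v$ charges $(B_0+1)\sum_WD_v(W)+\varphi_{v,i}$ for a shift by one position. The budget is
\[
B=(B_0+1)\sum_WR(W)+B_0 .
\]
All other shifts cost more than $B$. For $t$-Approval, a longer shift for a variable voter has the same effect as a shift by one position. In that case we charge the same price for both, which gives all-or-nothing prices.

\step{Correctness.}
Consider a shift action within the budget that bribes $y_v$ variable voters of each $v$. We may assume that these are the cheapest ones. Put $D(W)=\sum_vy_vD_v(W)$. The price of the action is $(B_0+1)\sum_WD(W)$ plus the cost of $y$.

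By the choice of $\Theta$, every committee with $\hat P\geq 1$ still scores less than $W^*$. So $p$ is in a winning committee exactly if $D(W)\ge R(W)$ for all test committees $W$. These numbers are integers, so a single strict inequality would exceed the budget. Therefore the action given by $y$ is successful if and only if $y$ costs at most $B_0$ and $D(W)=R(W)$ for all $W$. The latter condition says that for all $f$ and $S$,
\[
\sum_\Lambda\bigl(y(f,\Lambda)-\rho_{f,\Lambda}\bigr)\,g(|S\cap\Lambda|)=g^*\Bigl(X-\sum_vy_v\Bigr).
\]
If $y$ solves the layered system, then both sides are zero. Conversely, the right-hand side does not depend on $S$, so by Lemma~\ref{lem:invert} the condition implies that $y$ solves the system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(G,\omega)$ be an instance of \textsc{Clique}, padded with isolated vertices so that it has $2^\beta$ vertices. We apply Lemmas~\ref{lem:clique}, \ref{lem:route}, and~\ref{lem:election}, with the following parameters.

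\step{The first claim.}
Fix $q$ such that $(1+2/q)\log(2-\varepsilon)<1$. Let $b=2h$, so that $|\calA|\ge4^h/((h+1)(2h+1))$. Take the least $h\ge3$ with $\delta_{qh}\ne0$ and $|\calA|^q\ge10N$. Since $\lambda$ has full degree, $2qh\le\log N+O(\log\log N)$. Hence
\[
m\le(1+2/q)\log N+O(\log\log N),
\]
and $(2-\varepsilon)^m=O(N^{1-\eta})$ for some constant $0<\eta<1$. Also, $m^m\Gamma\le2^{(\log N)^{O(1)}}$.

\step{The second claim.}
Let $q=j$ and $h=1$, so that $|\calA|=b-1$. We can meet all requirements with $b=O(N^{1/j})$. Then $m=O(N^{1/j})$ and $\Gamma$ is constant. As $j\ge2$, both $m^{j-\varepsilon}$ and $m\log m$ are $O(N^{1-\eta})$ for some constant $0<\eta<1$.

\step{The contradiction.}
In both cases, the supposed algorithm would decide \textsc{Clique} in time $2^{O(N^{1-\eta})}|G|^{O(1)}$. Since $N=O(\omega^2\beta\log^2\beta)$, there is a constant $c$ such that the exponent is at most
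\[
c\,\omega^2\beta^{1-\eta/2}\le\beta+(c\,\omega^2)^{2/\eta}.
\]
To see this inequality, distinguish whether $c\,\omega^2\le\beta^{\eta/2}$. As $2^\beta=O(|G|)$, we would get $\fpt=\wone$.
\end{proof}

The above proof stores the graph in the prices, so it says nothing about unit prices. For these, a further difficulty is that no voter can be made too expensive to bribe, as any shift costs less than $m$. We handle the CC rules by a separate reduction.

\begin{theorem}\label{thm:unit}
If \SB{} with unit prices for Borda-CC or for Approval-CC can be solved in time $O^*(2^{2^{o(m)}})$, then every problem in $\mathrm{NP}$ can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.
\end{theorem}

\begin{proof}
\textsc{Vertex Cover} and \textsc{Independent Set} are NP-complete on graphs of maximum degree three~\cite{GJS}. Consider such a graph with $N$ vertices and edge set $E$, $|E|\ge2$, and a solution size $1\le h\le N$. We construct an equivalent instance with $m=O(\log N)$ in time $m^{O(m)}N^{O(1)}=N^{O(\log\log N)}$. This implies the theorem.

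\step{Encoding the graph.}
Let $\ell=\lceil\log|E|\rceil$. A fixed word in $[64]^\ell$ agrees in at least $\ell/3$ positions with at most a fraction $2^\ell64^{-\ell/3}=2^{-\ell}$ of all words. So we can greedily assign words to the edges such that any two agree in fewer than $\ell/3$ positions. View the word of edge $e$ as an $\ell$-element subset $S_e$ of $Q=[\ell]\times[64]$. For a vertex $v$, let $A_v=Q\setminus\bigcup_{e\ni v}S_e$. As degrees are at most three,
\[
S_e\cap A_v=\emptyset\iff v\in e .
\]

\step{The candidates.}
Let $C_0=Q\cup Y\cup\{c,c_0\}$, where $Y$ is a set of $\ell$ new candidates. Put $k=\ell+1$ and $t=|Q|+2=|C_0|-k+1$. The candidates are those of $C_0$, the candidate $p$, and two sets $Z,Z'$ of $t$ dummies each. A committee is \emph{proper} if it has no dummies. A vote is \emph{safe} if it starts with $p$ or ends with $Z'\succ p$.

\step{Setting the scores.}
We show that safe votes can give the proper committees any prescribed integer scores, up to a common constant, while placing all other committees as far behind as we wish.

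Let $H$ be $C_0$ or $C_0\cup Z$. Profile $P_1(H)$ has, for each order of $H$, one vote that starts with this order and ends with $Z'\succ p$. Profile $P_2(H)$ arises from it by moving $p$ to the top of every vote. In each of these profiles, the score of a proper committee depends only on whether it contains $p$. In $P_1(H)$, the committees with $p$ trail the others by some $d_1>0$. In $P_2(H)$, they lead by some $d_2>0$. For $t$-Approval, both numbers are positive because $|H|\ge t+k-1$. Let $P(H)$ consist of $d_2$ copies of $P_1(H)$ and $d_1$ copies of $P_2(H)$. All proper committees tie in $P(H)$.

In $P(C_0)$, every other committee scores strictly less. Indeed, replacing a dummy by a new member from $C_0$ lowers the score in no vote. It raises the score in a vote of $P_1(C_0)$ that ranks the new member first and the other members from $C_0$ as low as possible.

Now let $A\subseteq C_0$ with $|A|<t$, and let $a\in C_0\setminus A$. Take a vote of $P_1(C_0\cup Z)$ whose first $t-1$ positions hold $A$ and members of $Z$, and whose next two positions hold $a$ and a member of $Z$, in either order. Swapping these two in a copy of $P(C_0\cup Z)$ realizes $\pm\mathbf 1[a\in W,\ W\cap A=\emptyset]$ on proper committees $W$, up to a constant. By telescoping, we realize $\pm\mathbf 1[W\cap A=\emptyset]$ for all $A\subseteq C_0$ with $|A|\le t$. These include the functions $\pm\mathbf 1[W\cap C_0\subseteq S]$ for all $S\subseteq C_0$ of size $k-1$ or $k$.

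For $|S|=k-1$, this is the indicator of the committee $S\cup\{p\}$. For $|S|=k$, it is the indicator of $S$ plus indicators of committees that contain $p$. Hence we can realize every integer function on the proper committees. Adding copies of $P(C_0)$ then pushes the other committees back. For scores and margins polynomial in $N$, we use $m^{O(m)}N^{O(1)}$ votes.

Below, $W^*=Y\cup\{p\}$, $W_0=Y\cup\{c_0\}$, and $W_e=S_e\cup\{c\}$. Every committee other than $W^*$ whose lead we do not specify trails $W^*$ by more than $2B$. A unit shift changes a score by at most one, so these committees cannot win.

\step{Approval-CC.}
For each vertex $v$, one voter ranks $A_v$ first, then some members of $Z$, then $c$ at position $t$, and then $p$. Let $B=h$. We add safe votes so that each $W_e$ leads $W^*$ by $h+1$ in total.

A vote changes the scores only if $p$ enters its top $t$ positions. For a safe vote this costs at least two, and it reduces the lead of $W_e$ by at most two. For the voter of $v$ it costs at least one, and it reduces the lead by $1+\mathbf 1[v\in e]$. So a successful action must bribe the voter of an endpoint of every edge, which gives a vertex cover of size at most $h$. Conversely, one unit shift for each vertex of a cover of size exactly $h$ is successful.

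\step{Borda-CC.}
For each vertex $v$, one voter ranks $c_0$ first, then $A_v$, then some members of $Z$, and then $p$ at position $t+1$. Let $B=ht$. We add safe votes so that $W_0$ leads $W^*$ by $B+h$ in total, and each $W_e$ leads $W^*$ by $B+h-1$.

The committee $W^*$ gains at most $B$ points, so $W_0$ must lose at least $h$. It loses at most one point per vote, and only if $p$ passes its highest-ranked member. This costs $t$ for a vertex voter and more than $t$ in a safe vote. So a successful action shifts $p$ to the top for exactly $h$ vertex voters and does nothing else. Under any such action, $W^*$ gains $B$ points and $W_0$ loses $h$. The committee $W_e$ loses one point for each chosen vertex outside $e$. Thus the action is successful exactly if no edge has both endpoints chosen, that is, if the chosen vertices are independent.
\end{proof}

\section{Conclusion}

We have answered the question of Bredereck et al.~\cite{BFNT} about elections with few candidates. Their integer programs can be replaced by one dynamic program, which also handles arbitrary prices. It is single-exponential for $k$-Borda and the greedy CC rules. For the exact CC rules with arbitrary prices it is doubly exponential, and unless $\fpt=\wone$, even the base $2$ of its inner exponential is optimal. Under the same assumption, the boundary between single-exponential and slower algorithms for OWA-based rules is whether the weights form a polynomial.

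Several gaps remain. For fixed $k$, our upper and lower bounds for the CC rules differ by about a factor of $m^4$ in the exponent. For unit prices, our lower bound covers only the CC rules and does not determine the base. For nonpolynomial weights outside the first part of Theorem~\ref{thm:main}, we exclude single-exponential time but do not prove a doubly exponential bound. It would also be interesting to extend the dichotomy to all committee scoring rules.

\end{document}
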